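\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\oW}{\overline{\mathbf{W}}}
\newcommand{\oH}{\overline{\mathbf{H}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A Short Proof of a Corrected Convergence Theorem for the BTL-NMF Ranking Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Corrected Convergence Theorem for BTL-NMF}
\institute{}
\maketitle

\begin{abstract}
Xia, Tan, Filstroff and F\'evotte fit a low-rank Bradley-Terry-Luce model by majorization-minimization, and their main theorem states that all limit points of their algorithm are stationary. We show that this statement is false as printed. For every value of the regularization parameter, there is a two-player dataset on which every run converges to a point that is neither feasible nor stationary. We then give a short proof of a corrected theorem. With two small safeguards in the algorithm, the conclusion holds under the original hypotheses, and the whole sequence converges whenever it has a limit point. The same proof covers the unmodified algorithm when its iterates are eventually feasible and the limit point satisfies a support condition, which is automatic if every player appears in every tournament. The proof consists of two lemmas and a scaling argument. Its only non-elementary ingredient is the classical {\L}ojasiewicz inequality.
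\end{abstract}

\section{Introduction}
The strength of a tennis player varies from one tournament to another, and a single ranking cannot express this. Xia, Tan, Filstroff and F\'evotte~\cite{xia} therefore give player $i$ a separate skill level $\Lambda_{mi}$ in each tournament $m$ and use the {\em Bradley-Terry-Luce} (BTL) probabilities
\begin{equation*}
\Pr(i \text{ beats } j \text{ in tournament } m)=\frac{\Lambda_{mi}}{\Lambda_{mi}+\Lambda_{mj}}.
\end{equation*}
The tournaments are coupled by a {\em nonnegative matrix factorization} (NMF) of the skill matrix. The factors $\bW$ and $\bH$ are learned by a majorization-minimization (MM) algorithm, which shifts $\bH$ by a constant $\epsilon>0$ and normalizes both factors in each iteration. Theorem~1 of~\cite{xia} asserts that, from any positive initialization, every limit point of the iterates is a stationary point of the shifted negative log-likelihood.

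Our aim is a simple proof of this guarantee. The printed statement admits a counterexample, so we cannot prove it as it stands. We identify what goes wrong and prove a corrected statement.

\subsection{Main Contributions}
\paragraph{Counterexample:} Normalization can make an entry of $\bH$ negative. This is noted in~\cite[Sec.~3.3]{xia}, where truncation is said to restore nonnegativity eventually. Proposition~\ref{prop:counter} shows that the negative entry can persist, and that the limit then fails to be stationary.

\paragraph{Corrected Theorem:} We cap the normalizing constant and damp the update of $\bH$ by an arbitrarily small amount. The assertion of~\cite{xia} then holds with no further hypothesis (Theorem~\ref{thm:main}). For the unmodified algorithm, we prove it under eventual nonnegativity and a condition on the support of the limiting dictionary (Corollary~\ref{cor:orig}). The first hypothesis cannot be dropped; we do not know whether the second can. Both results allow zero entries in the limit, and both give convergence of the entire sequence.

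\paragraph{Proof:} We use the scale invariance of the likelihood three times. It removes the normalization from the analysis, it controls the gradient at truncated entries, and it reduces stationarity to nonnegativity of the gradient. The last property is immediate once the iterates converge, because a negative partial derivative would make a coordinate grow geometrically. We need neither a separate monotonicity proof for truncated updates nor a general theory of block surrogate functions.

\subsection{Related Work}
According to the outline in~\cite[Sec.~3.5]{xia}, the original proof checks five regularity conditions on the majorizers and then adapts the analysis of Zhao and Tan~\cite{zhao}, which builds on Razaviyayn, Hong and Luo~\cite{raz}. The details are in a supplement that we have not consulted. In Sec.~\ref{sec:disc} we explain why this route meets a further obstacle at zero entries of $\bW$.

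Zero entries are a well-known difficulty for multiplicative updates. Lin~\cite{lin} modifies and damps the updates, and Gillis and Glineur~\cite{gillis} bound both factors away from zero. Our damping is in the spirit of~\cite{lin}. The geometric growth argument for convergent multiplicative updates is also old; see Finesso and Spreij~\cite{finesso}.

The works closest to ours in technique are those of Salek and Hayashi~\cite[Theorem~2.4]{salek} and Chen and So~\cite{chen}, who prove convergence of entropic mirror descent to boundary points. The former apply a {\L}ojasiewicz inequality in square-root coordinates and finish with the growth argument, as we do. The latter use a closely related scaled inequality. The underlying finite-length argument is that of Absil, Mahony and Andrews~\cite{absil}. Our majorizer is the one in~\cite{xia}, which combines ideas of Hunter~\cite{hunter} and of F\'evotte and Idier~\cite{fevotte}. What we add is the counterexample, the correction, and the use of scale invariance to handle truncation and normalization.

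\subsection{Paper Outline}
Sec.~\ref{sec:setup} fixes the problem and records its symmetries. Sec.~\ref{sec:alg} contains the algorithm, the counterexample and the proof of the corrected theorem. Sec.~\ref{sec:disc} discusses the safeguards and the boundary, and Sec.~\ref{sec:con} lists what remains open.

\section{Problem Setup and Likelihood}\label{sec:setup}
\subsection{Problem Definition}
There are $M$ tournaments and $N$ players, and $b_{ij}^{(m)}$ counts the wins of $i$ over $j$ in tournament $m$, with $b_{ii}^{(m)}=0$. Every tournament and every player is assumed to have at least one match, since otherwise the updates of~\cite{xia} are undefined. Inequalities, square roots and additions of scalars act entrywise on matrices, and $\|\cdot\|$ is the Euclidean norm.

Fix $\epsilon>0$. For $\bW\in\mathbb{R}_+^{M\times K}$ and $\bH\in\mathbb{R}_+^{K\times N}$, put $\bG:=\bH+\epsilon$, $x:=(\bW,\bG)$ and $\mathbf{\Lambda}:=\bW\bG$. The objective of~\cite{xia} is $f_\epsilon(\bW,\bH)=F(x):=Q(x)-P(x)$, where
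\begin{equation*}
P(x):=\sum_{m,i,j}b_{ij}^{(m)}\log\Lambda_{mi},\qquad
Q(x):=\sum_{m,i,j}b_{ij}^{(m)}\log(\Lambda_{mi}+\Lambda_{mj}).
\end{equation*}
It is defined and smooth when $\bW$ has no zero row. Such a nonnegative pair $(\oW,\oH)$, with corresponding point $\bar x$, is {\em stationary} if
\begin{equation}\label{eq:stat}
\langle\nabla_{\bW}F(\bar x),\bW-\oW\rangle\ge0
\quad\text{and}\quad
\langle\nabla_{\bG}F(\bar x),\bH-\oH\rangle\ge0
\qquad\forall\,\bW,\bH\ge0.
\end{equation}

We call $\bW$ and $\bG$ the two {\em blocks} of $x$. For a coordinate $a$ in either block, let $p_a:=\partial_aP$, $q_a:=\partial_aQ$ and, when $q_a>0$, $r_a:=p_a/q_a$. Thus
\begin{equation}\label{eq:grad}
\partial_aF=q_a(1-r_a).
\end{equation}
Explicitly, $(p,q)=(\bA\bG^T,\bB\bG^T)$ on the block $\bW$, and $(p,q)=(\bW^T\bA,\bW^T\bB)$ on the block $\bG$, where
\begin{equation*}
A_{mi}:=\sum_j\frac{b_{ij}^{(m)}}{\Lambda_{mi}},\qquad
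B_{mi}:=\sum_j\frac{b_{ij}^{(m)}+b_{ji}^{(m)}}{\Lambda_{mi}+\Lambda_{mj}}.
\end{equation*}

\subsection{Scale Invariance of the Likelihood}\label{sec:scale}
A {\em rescaling} is a map $\sigma$ of the form
\begin{equation*}
w_{mk}\mapsto s_mw_{mk}/t_k,\qquad g_{ki}\mapsto\gamma t_kg_{ki}\qquad(s_m,t_k,\gamma>0).
\end{equation*}
It multiplies row $m$ of $\mathbf{\Lambda}$ by $\gamma s_m$, so it adds the same constant to $P$ and to $Q$. By the chain rule it preserves $x_ap_a$ and $x_aq_a$, and it multiplies $p_a$ and $q_a$ by the same factor. Hence
\begin{equation}\label{eq:inv}
F(\sigma x)=F(x),\qquad r_a(\sigma x)=r_a(x).
\end{equation}
In particular, $F$ is unchanged when a block is multiplied by a positive scalar. Differentiating in that scalar gives Euler's identity
\begin{equation}\label{eq:euler}
\sum_{a\in I}x_a\,\partial_aF(x)=0\qquad\text{for each block } I.
\end{equation}

\section{Algorithms and Theoretical Guarantees}\label{sec:alg}
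\subsection{The MM Algorithm}
In our notation, an iteration of Algorithm~1 of~\cite{xia} first performs the updates\footnote{In~\cite{xia} the second update is written with $\bW^{(l+1)}$ but precedes the normalization, so we read this matrix as $\tilde\bW$. The choice does not affect Proposition~\ref{prop:counter}, where $\bW$ cancels. We omit the stopping test, since the theorem concerns the infinite sequence.}
\begin{equation}\label{eq:update}
\tilde w_{mk}=w_{mk}\,r_{mk}(\bW,\bG),\qquad
\tilde g_{ki}=\max\big\{g_{ki}\,r_{ki}(\tilde\bW,\bG),\,\epsilon\big\}.
\end{equation}
With $c_k:=\sum_m\tilde w_{mk}$, it then normalizes:
\begin{equation}\label{eq:norm}
w_{mk}\leftarrow\frac{\tilde w_{mk}}{c_k},\qquad
g_{ki}\leftarrow\frac{c_k\tilde g_{ki}}{\beta},\qquad\text{where}\quad
\beta=\beta_0:=\frac{\sum_{k,i}c_k\tilde g_{ki}}{1+KN\epsilon}.
\end{equation}
We call this the {\em original algorithm}. It keeps $\bW$ and $\bG$ positive. After each iteration, every column of $\bW$ sums to one, and so do the entries of $\bH=\bG-\epsilon$.

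\subsection{A Counterexample and Its Resolution}
\begin{proposition}\label{prop:counter}
Let $\epsilon>0$, $M=K=1$ and $N=2$. Suppose that $b:=b_{12}^{(1)}$ and $b':=b_{21}^{(1)}$ satisfy $\epsilon b>(1+\epsilon)b'$. From every positive initialization, the original algorithm converges to a point at which $h_{12}<0$ and the second inequality in~\eqref{eq:stat} fails.
\end{proposition}
\begin{proof}
Write $\bG=(g_1,g_2)$, $n:=b+b'$ and $S:=1+2\epsilon$. The hypothesis says that $Sb'/n<\epsilon$, so also $Sb/n>1+\epsilon$. From the first iteration on, $g_1+g_2=S$. In every later iteration, the update of $\bG$ before truncation is therefore $(Sb/n,Sb'/n)$, and
\begin{equation*}
\tilde\bG=(Sb/n,\ \epsilon),\qquad \beta=\frac bn+\frac{\epsilon}{S}>1,\qquad \bG=\tilde\bG/\beta,\qquad\bW=1.
\end{equation*}
So the iterates are constant from the second one on, with $g_2<\epsilon$ and
\begin{equation*}
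\frac{\partial F}{\partial g_1}=\frac{n}{g_1+g_2}-\frac{b}{g_1}=\frac nS(1-\beta)<0.
\end{equation*}
Any $\bH\ge0$ with $h_{12}=0$ and $h_{11}$ large now violates~\eqref{eq:stat}. \qed
\end{proof}

The choice $(b,b')=(1,0)$ works for every $\epsilon$, and so does $b'=1$ with $b>1+1/\epsilon$. For instance, $\epsilon=1$ and $(b,b')=(3,1)$ give the limit $\bH=(14/13,-1/13)$, where $\partial F/\partial g_1=-1/9$. Thus Theorem~1 of~\cite{xia} does not hold as stated.

We introduce two safeguards. The first is a {\em cap}, which ensures that $\bH\ge0$. In~\eqref{eq:norm}, we use
\begin{equation}\label{eq:cap}
\beta=\min\Big\{\beta_0,\ \epsilon^{-1}\min_{k,i}c_k\tilde g_{ki}\Big\}.
\end{equation}
This changes an iteration only if it would otherwise produce a negative entry of $\bH$.

The second safeguard concerns the denominators $q_{ki}=[\bW^T\bB]_{ki}$. Call $\bW\ge0$ {\em covering} if, for all $k$ and $i$, player $i$ has a match in some tournament $m$ with $w_{mk}>0$. At a dictionary that is not covering, some $r_{ki}$ has the form $0/0$. To prevent this, we allow a {\em damping} parameter $\eta\ge0$ and add $\eta\sum_{k,i}\log g_{ki}$ to both $P$ and $Q$. This leaves $F$ and all of Sec.~\ref{sec:scale} unchanged, and it adds $\eta/g_{ki}$ to both $p_{ki}$ and $q_{ki}$. From now on $P,Q,p,q,r$ include these terms. The {\em capped algorithm} consists of~\eqref{eq:update} and~\eqref{eq:norm}, with $\beta$ given by~\eqref{eq:cap}.

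Let $\cU$ be the set of all $x=(\bW,\bG)$ such that $\bG>0$, the matrix $\bW\ge0$ has no zero row or column, and, if $\eta=0$, $\bW$ is covering. This set is relatively open in the nonnegative orthant, contains all positive points, and is invariant under rescalings. On $\cU$, all $p_a$ and $q_a$ are continuous, all $q_a$ are positive, and $p_a$ is positive for the coordinates of $\bW$.

\subsection{Removing the Normalization}\label{sec:remove}
The threshold $\epsilon$ in~\eqref{eq:update} is not scale invariant. However, we need only the following consequence of it, which is.

\begin{definition}
A {\em step} in a block $I$ takes a positive point $x$ to a positive point $y$ by multiplying each $x_a$, $a\in I$, by a factor $\rho_a$. For each $a\in I$, either $\rho_a=r_a(x)$, or $a$ is a coordinate of $\bG$ and $r_a(x)<\rho_a\le1$. In the second case we call $a$ {\em truncated}.
\end{definition}

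By~\eqref{eq:inv}, if $x\to y$ is a step, then so is $\sigma x\to\sigma y$. If $\bG\ge\epsilon$, both updates in~\eqref{eq:update} are steps, since a truncated entry has factor $\epsilon/g_{ki}\le1$.

Let $x^{(l)}$ be the iterates of the capped algorithm, started from $\bW^{(0)}>0$ and $\bH^{(0)}\ge0$. Starting from $z^{(0)}:=x^{(0)}$, apply the same factors $\rho_a$ as the algorithm does, but never normalize. This gives points
\begin{equation}\label{eq:z}
z^{(0)}\to z^{(1/2)}\to z^{(1)}\to z^{(3/2)}\to\cdots.
\end{equation}
Entrywise multiplications commute, so $x^{(l)}=\tau_lz^{(l)}$, where $\tau_l$ is the product of the rescalings applied in the first $l$ normalizations. Hence~\eqref{eq:z} is a sequence of steps, alternately in $\bW$ and in $\bG$.

Let $\cN:\cU\to\cU$ be the normalization map defined by~\eqref{eq:norm} and~\eqref{eq:cap}. It is continuous, and $\cN(x)$ is a rescaling of $x$ with all $s_m=1$. Moreover, $\cN(\tau x)=\cN(x)$ for every rescaling $\tau$ with all $s_m=1$, because such a $\tau$ preserves $w_{mk}/c_k$ and multiplies both $c_kg_{ki}$ and $\beta$ by $\gamma$. Therefore
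\begin{equation}\label{eq:xz}
x^{(l+1)}=\cN(\tau_lz^{(l+1)})=\cN(z^{(l+1)}).
\end{equation}

\subsection{Descent in Square-Root Coordinates}
Let $\Phi(u):=F(u^2)$, with the square taken entrywise. This function is real analytic near $\sqrt x$ for every $x\in\cU$. Below, $C$ denotes a positive constant that may change from line to line.

\begin{lemma}\label{lem:step}
No step increases $F$. For each compact $\cK\subset\cU$, there is a constant $C$ such that every step $x\to y$ in a block $I$ with $x\in\cK$ satisfies
\begin{equation*}
\|\sqrt y-\sqrt x\|^2\le C\big(F(x)-F(y)\big),\qquad
\|\nabla_I\Phi(\sqrt x)\|\le C\|\sqrt y-\sqrt x\|.
\end{equation*}
\end{lemma}
\begin{proof}
Put $u:=\sqrt x$ and $v:=\sqrt y$, and evaluate $q$ and $r$ at $x$. The function $Q$ is concave in each block. The function $P$ is convex in the variables $\log x_a$, by convexity of log-sum-exp. The two tangent inequalities give
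\begin{equation}\label{eq:mm}
F(x)-F(y)\ge\sum_{a\in I}q_ax_a\,(r_a\log\rho_a-\rho_a+1).
\end{equation}
The definition of a step and the bound $\log t\ge1-1/t$ at $t=\sqrt{\rho_a}$ yield $r_a\log\rho_a\ge\rho_a\log\rho_a\ge2\rho_a-2\sqrt{\rho_a}$. So the right side of~\eqref{eq:mm} is at least $\sum_{a\in I}q_a(v_a-u_a)^2$. This proves monotonicity and the first bound.

By~\eqref{eq:grad}, $\partial_a\Phi(u)=2u_aq_a(1-r_a)$. If $a\in I$ is not truncated, this equals $2q_a(1+\sqrt{r_a})(u_a-v_a)$, whose modulus is at most $C\|v-u\|$. If $a$ is truncated, it is positive. Since $\sum_{a\in I}u_a\partial_a\Phi(u)=0$ by~\eqref{eq:euler}, it follows that
\begin{equation*}
\sum_{a\text{ truncated}}u_a|\partial_a\Phi(u)|\le C\|v-u\|.
\end{equation*}
Truncated coordinates belong to $\bG$, so these $u_a$ are bounded away from zero for $x\in\cK$. The second bound follows. \qed
\end{proof}

\subsection{Convergence to Stationary Points}
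We use the {\em {\L}ojasiewicz gradient inequality}~\cite{loj} (see also~\cite{absil}): if $\Phi$ is real analytic near $u^*\in\mathbb{R}^d$, then there are $\theta\in(0,1)$ and $C>0$ such that
\begin{equation}\label{eq:loj}
|\Phi(u)-\Phi(u^*)|^\theta\le C\|\nabla\Phi(u)\|\qquad\text{for all } u \text{ near } u^*.
\end{equation}

\begin{lemma}\label{lem:conv}
Consider a sequence of steps as in~\eqref{eq:z}, alternately in $\bW$ and in $\bG$. Suppose that $\sigma_jz^{(l_j)}\to x^*\in\cU$ for some integers $l_j\to\infty$ and rescalings $\sigma_j$. Then $z^{(l)}$ converges to a point of $\cU$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step} and~\eqref{eq:inv}, $\Delta_l:=F(z^{(l)})-F(x^*)$ decreases to $0$. Put $u^*:=\sqrt{x^*}$. Choose $\delta>0$ so that~\eqref{eq:loj} holds for $\|u-u^*\|\le\delta$ and the set $\cK:=\{x\ge0:\|\sqrt x-u^*\|\le\delta\}$ lies in $\cU$. The update of $\bW$ is continuous on $\cU$ and preserves supports. So the union $\cK'$ of $\cK$ and its image under this update is a compact subset of $\cU$, and the smooth map $\nabla\Phi$ is Lipschitz on $\{\sqrt x:x\in\cK'\}$.

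Suppose that $z^{(l)}\in\cK$. Let $u,u',u''$ be the square roots of $z^{(l)},z^{(l+1/2)},z^{(l+1)}$, and let $d_l:=\|u''-u\|$. The two steps change different blocks, so $d_l^2=\|u'-u\|^2+\|u''-u'\|^2$. Lemma~\ref{lem:step}, applied on $\cK'$, gives
\begin{equation}\label{eq:two}
\begin{gathered}
d_l^2\le C(\Delta_l-\Delta_{l+1}),\\
\|\nabla\Phi(u)\|\le\|\nabla_{\bW}\Phi(u)\|+\|\nabla_{\bG}\Phi(u')\|+C\|u'-u\|\le Cd_l.
\end{gathered}
\end{equation}
By~\eqref{eq:loj}, $\Delta_l^\theta\le Cd_l$. If $\Delta_l>0$, we obtain $d_l\le C\Delta_l^{-\theta}(\Delta_l-\Delta_{l+1})$, and the concavity of $t^{1-\theta}$ gives
\begin{equation}\label{eq:length}
d_l\le C_*\big(\Delta_l^{1-\theta}-\Delta_{l+1}^{1-\theta}\big).
\end{equation}
If $\Delta_l=0$, then $d_l=0$ by~\eqref{eq:two}, and~\eqref{eq:length} still holds.

The constant $C_*$ depends on $x^*$ and $\delta$ but not on the sequence. Applying one $\sigma_j$ to the whole sequence preserves the steps and the numbers $\Delta_l$, and does not affect convergence in $\cU$. Taking $j$ large and $L:=l_j$, we may thus assume that
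\begin{equation*}
\big\|\sqrt{z^{(L)}}-u^*\big\|+C_*\Delta_L^{1-\theta}\le\delta.
\end{equation*}
Summing~\eqref{eq:length} now shows by induction that $z^{(l)}\in\cK$ for all integers $l\ge L$, and that $\sum_{l\ge L}d_l\le\delta$. So $z^{(l)}$ converges in $\cK$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\bW^{(0)}>0$ and $\bH^{(0)}\ge0$, and let $(\oW,\oH)$ be a limit point of the capped algorithm. If $\eta>0$, or if $\eta=0$ and $\oW$ is covering, then $(\oW,\oH)$ is stationary and the whole sequence converges to it.
\end{theorem}
\begin{proof}
Let $x^{(l_j)}\to\bar x=(\oW,\oG)$. Then $\oG\ge\epsilon$, and the columns of $\oW$ sum to one. Divide each row of $\bW^{(l_j)}$ by its sum, which is at most $K$. Along a subsequence, the resulting matrices converge to some $\bW^*\ge\oW/K$ with unit row sums. Thus $(\bW^*,\oG)$ lies in $\cU$ and is a limit of rescalings of the points $z^{(l_j)}$ of Sec.~\ref{sec:remove}.

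By Lemma~\ref{lem:conv}, $z^{(l)}$ converges to some $z^\infty\in\cU$. So does $z^{(l+1/2)}$, which takes one block from $z^{(l)}$ and the other from $z^{(l+1)}$. By~\eqref{eq:xz}, $x^{(l)}\to\cN(z^\infty)$. Hence the whole sequence converges, and $\bar x=\cN(z^\infty)\in\cU$ is a rescaling of $z^\infty$.

Every step has $\rho_a\ge r_a$. If $r_a(z^\infty)>1$ for some $a$, the positive numbers $z_a^{(l)}$ would eventually grow geometrically, contrary to their convergence. So $r_a(\bar x)=r_a(z^\infty)\le1$ for all $a$, and $\nabla F(\bar x)\ge0$ by~\eqref{eq:grad}. By~\eqref{eq:euler}, the two inner products in~\eqref{eq:stat} equal $\langle\nabla_{\bW}F(\bar x),\bW\rangle$ and $\langle\nabla_{\bG}F(\bar x),\bH+\epsilon\rangle$. Both are nonnegative. \qed
\end{proof}

\begin{corollary}\label{cor:orig}
Run the original algorithm with $\epsilon>0$ from a positive initialization, and suppose that $\bH^{(l)}\ge0$ for all large $l$. Then any limit point with a covering dictionary is stationary and is the limit of the whole sequence. In particular, if every player has a match in every tournament, such a run converges to a stationary point.
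\end{corollary}
\begin{proof}
For all large $l$, the minimum in~\eqref{eq:cap} equals $\beta_0$. So a tail of the sequence is a run of the capped algorithm with $\eta=0$, and Theorem~\ref{thm:main} applies. For the last claim, the normalized iterates are bounded and thus have a limit point. Its dictionary has unit column sums, so it is covering. \qed
\end{proof}

\section{Examples and Discussion}\label{sec:disc}
\subsection{The Effect of the Cap}
The cap allows the entries of $\bH$ to sum to more than one. Any repair that keeps the optimization problem must give up the unit sum. Indeed, in Proposition~\ref{prop:counter} the derivative $\partial F/\partial g_1$ has the sign of $b'g_1-bg_2$. If $\bH\ge0$ has unit sum, this is at most $(1+\epsilon)b'-\epsilon b<0$, so no such $\bH$ is stationary.

On that dataset, the capped algorithm with $\eta=0$ behaves as one would hope. After the first iteration, it replaces $s=g_1+g_2$ by $sb/n+\epsilon$ as long as $sb'/n<\epsilon$, and otherwise moves to $\bG=(\epsilon b/b',\epsilon)$. For $b'\ge1$ it therefore converges to this point, which is a global minimizer. For $b'=0$ the problem has no stationary point at all, and $s\to\infty$. This is why Theorem~\ref{thm:main} cannot promise that a limit point exists.

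\subsection{Zero Entries of the Dictionary}
For a limit point $\bar x$ of the capped algorithm with $\oW>0$, stationarity does not require the {\L}ojasiewicz inequality. The bounds~\eqref{eq:two}, applied to the two updates of $x^{(l_j)}$, already give $\nabla\Phi(\sqrt{\bar x})=0$, and hence $\nabla F(\bar x)=0$.

At a zero entry of $\oW$, this says nothing about the sign of $\partial_aF$. Neither does passing to the limit in the majorizer. Up to a constant, the majorizer behind~\eqref{eq:mm} is $\sum_{a\in I}(q_ay_a-x_ap_a\log y_a)$. In the limit $x_a\to0$, its slope in $y_a$ is $q_a$, whereas $\partial_aF=q_a-p_a$ with $p_a>0$. So the gradient-matching condition~(P4) of~\cite{zhao} fails at such points. Lemma~\ref{lem:conv} is what handles them. They do appear to arise in practice, as the dictionaries learned in~\cite{xia} have entries below $10^{-100}$.

\section{Conclusion and Future Work}\label{sec:con}
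The convergence theorem of~\cite{xia} fails because normalization can keep the iterates outside the feasible set. With a cap and any positive damping, it holds under its original hypotheses, and the proof reduces to one descent estimate, one finite-length estimate and scale invariance.

Two questions remain open here. The first is whether the covering condition can be removed when $\eta=0$. The second is what can be guaranteed for runs of the original algorithm that are infeasible infinitely often. Their limit points need not be stationary, but they may be approximately stationary when $\epsilon$ is small.

\begin{thebibliography}{12}

\bibitem{xia}
R.~Xia, V.~Y.~F. Tan, L.~Filstroff, and C.~F\'evotte.
\newblock A ranking model motivated by nonnegative matrix factorization with applications to tennis tournaments.
\newblock In {\em ECML PKDD}, 2019. arXiv:1903.06500.

\bibitem{zhao}
R.~Zhao and V.~Y.~F. Tan.
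\newblock A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization.
\newblock {\em IEEE Transactions on Signal Processing}, 66(1):129--138, 2018. arXiv:1609.00951.

\bibitem{raz}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo.
\newblock A unified convergence analysis of block successive minimization methods for nonsmooth optimization.
\newblock {\em SIAM Journal on Optimization}, 23(2):1126--1153, 2013.

\bibitem{lin}
C.-J. Lin.
\newblock On the convergence of multiplicative update algorithms for nonnegative matrix factorization.
\newblock {\em IEEE Transactions on Neural Networks}, 18(6):1589--1596, 2007.

\bibitem{gillis}
N.~Gillis and F.~Glineur.
\newblock Nonnegative factorization and the maximum edge biclique problem.
\newblock arXiv:0810.4225, 2008.

\bibitem{finesso}
L.~Finesso and P.~Spreij.
\newblock Nonnegative matrix factorization and I-divergence alternating minimization.
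\newblock {\em Linear Algebra and its Applications}, 416:270--287, 2006.

\bibitem{salek}
F.~Salek and M.~Hayashi.
\newblock Relative-entropy geometry and convergence in nonconvex wiretap optimization.
\newblock arXiv:2610.18785, 2026.

\bibitem{chen}
H.~Chen and A.~M.-C. So.
\newblock On the iterate convergence of Bregman projected gradient method.
\newblock arXiv:2608.05035, 2026.

\bibitem{absil}
P.-A. Absil, R.~Mahony, and B.~Andrews.
\newblock Convergence of the iterates of descent methods for analytic cost functions.
\newblock {\em SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{hunter}
D.~R. Hunter.
\newblock MM algorithms for generalized Bradley-Terry models.
\newblock {\em The Annals of Statistics}, 32(1):384--406, 2004.

\bibitem{fevotte}
C.~F\'evotte and J.~Idier.
\newblock Algorithms for nonnegative matrix factorization with the $\beta$-divergence.
\newblock {\em Neural Computation}, 23(9):2421--2456, 2011.

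\bibitem{loj}
S.~{\L}ojasiewicz.
\newblock {\em Ensembles semi-analytiques}.
\newblock Institut des Hautes \'Etudes Scientifiques, 1965.

\end{thebibliography}
\end{document}
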